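# Efficient Observational Defenses Cannot Protect Decision Trees on Any Noisy Query Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Does an observational model extraction defense (OMED) become viable when benign queries are complicated and highly correlated? Karchmer (SaTML '23) showed, under subexponential LPN, that an efficient OMED cannot protect polynomial size decision trees if it accepts uniform queries. For "concise" product distributions, his result covers only logarithmic juntas.

Under the same assumption, we prove the incompleteness theorem for polynomial size decision trees and every *noisy generator*. This is any polynomial time process, with arbitrary hidden state and feedback, in which each successive bit takes either value with at least constant probability. For example, it covers every efficiently samplable distribution after 1% independent noise is added. The attack runs in polynomial time, submits one batch of queries, and needs no inverter for the generator. Its hypothesis is accurate under all Santha–Vazirani sources of a given parameter at once, and is exact for trees of logarithmic depth. If an inverter is available, the attack also extracts DNF formulas.

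We also prove a version from a polynomial hardness assumption on sparse noisy parities. Finally, we give random oracle barriers to dropping the noise and to replacing trees by majority votes of trees.

## 1 Introduction

A model extraction attack rebuilds a proprietary classifier from its answers to queries. An observational defense inspects a client's queries and releases the labels only if the client looks benign. Karchmer [15] formalized such defenses as OMEDs. An OMED is *complete* if it accepts independent samples from a benign distribution, and *sound* if it rejects other clients that would extract the model.

The main result of [15] (Theorem 4.6 and Corollary 4.7) says that, under subexponential LPN, an efficient OMED for polynomial size decision trees cannot be both sound and complete for the uniform distribution. The attack is the Covert Learning algorithm of Canetti and Karchmer [5].

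### 1.1 Towards Realistic Benign Distributions

A defender can escape this theorem by refusing uniform queries, which honest clients rarely send. Theorem 5.9 of [15] narrows this escape only slightly. It allows independent bits whose biases have constant-length binary expansions, and it restricts the model to an $O(\log n)$-junta. Going beyond product distributions is the first open problem of [15].

### 1.2 Our Contributions

We consider the following question.

> Can an efficient OMED protect decision trees by insisting on a sufficiently complicated benign distribution?

The answer is no whenever that distribution comes from a noisy generator (Definition 3.1). Our main result is Theorem 6.1.

| Result | Benign distribution | Models extracted |
|---|---|---|
| [15], Theorem 4.6 | uniform | polynomial size trees |
| [15], Theorem 5.9 | concise product | $O(\log n)$-juntas |
| Theorem 6.1 | **any noisy generator** | **polynomial size trees** |
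| Theorem 6.1 | any invertible noisy generator | polynomial size DNFs |

- **Distributions.** Noisy generators include all samplable distributions with constant noise added. Invertible ones include autoregressive models with bounded logits, and samplable Ising models of bounded width at any constant temperature.
- **Fidelity.** The extracted hypothesis for a tree stays accurate on Santha–Vazirani sources that the defense would reject. Trees of logarithmic depth are recovered on every input.
- **Assumptions.** Our reduction to the uniform distribution is unconditional. Theorem 6.1(a) combines it with the theorem of [5], as [15] does. Theorem 6.1(b) instead uses the hardness of sparse noisy parities and does not depend on [5]. In (b), the client's polynomial running time depends on that of the defense.
- **Limits.** Relative to a random oracle, the theorem fails without noise, and fails for majority votes of trees, unless juntas can be predicted from uniform examples (Proposition 6.3).

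### 1.3 Covert Learning Through a Generator

The extension in [15] follows Binnendyk et al. [4]. It learns the composition of the model with the sampler, and then inverts the sampler. Both steps fail for us. A single output bit of the generator can be a complicated circuit of its coins, so the composition need not be a small tree. Recovering the hidden state can be cryptographically hard.

**First stage.** The client runs the generator on pseudorandom coins, so its queries look benign. Because of the noise, fixing $O(\log n)$ coins forces any given short term to hold, whatever else the generator does. This yields a heavy low-degree Fourier coefficient, which suffices for boosting. The outcome is a circuit $g(z,x)$ that predicts $f(x)$, but only when given the hidden state $z$ that produced $x$.

**Second stage.** The main new step removes $z$, using no further queries. To label a point $y$, we run the generator from a *fresh* hidden state and pin a random constant fraction of its output to agree with $y$. We bias the other bits so that, on average over the pinned set, the distribution is exactly the original one. Hence $g$ remains reliable. Pinning cuts every long path of the tree and leaves a sparse polynomial of logarithmic degree. We reconstruct that polynomial exactly and evaluate it at $y$.

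### 1.4 More Related Work

**Covert attacks.** Holmgren and Jawale [13] run the Goldreich–Levin algorithm on tuples of queries with a prescribed sum, spread over several servers. Ghazi, Manurangsi and Steinke [10] extract parities from stateful noisy servers under the planted XOR assumption (see [1, 7]). Both results concern uniform queries. Lemma 4.3 uses these two ideas, tuples and planting, and we claim no novelty for it.

**Learning without a defense.** Our first stage follows Jackson's scheme of boosting heavy parities [14], with the clipped updates of [8, 17]. Heidari and Khardon [12] learn DNFs with unrestricted queries under difference-bounded tree networks. Awasthi, Feldman and Kanade [3] learn shallow trees under locally smooth distributions by testing discrete derivatives with local queries. Lemma 5.3 is also a derivative test, but it must tolerate feedback, where flipping one bit changes the law of all later bits. Samplers for graphical models are used for quasipolynomial time learning in [6, 9].

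### 1.5 Organization

Sections 2 and 3 give the definitions. Sections 4 and 5 present the two stages. Section 6 proves the incompleteness theorem and its limits.

## 2 Technical Preliminaries

Models are functions $f:\{0,1\}^n\to\{-1,1\}$, with $+1$ meaning true. The size of a decision tree is its number of leaves, and no variable repeats on a path. A tree of size $s$ is thus a DNF with at most $s$ terms.

Throughout, $s$ and $1/\varepsilon$ are bounded by fixed polynomials in $n$, and $n$ is sufficiently large. "Overwhelming probability" means $1-\mathrm{negl}(n)$. We ignore the negligible error from sampling rational probabilities with fair coins. Indistinguishability and hardness assumptions are taken against nonuniform circuits.

### 2.1 Hardness Assumptions

**Definition 2.1 (Subexponential LPN, as in [15]).** For a constant noise rate in $(0,1/2)$, there is $T(\ell)=2^{\omega(\sqrt\ell)}$ such that no adversary of size $T$ recovers a uniform secret in $\mathbb F_2^\ell$ from $T$ noisy random linear equations with probability above $1/T$.

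**Definition 2.2 (Sparse parity assumption).** For every constant $c$ there is a constant $t$ such that the following holds for all large $B$. Choose a uniform $t$-subset $I\subseteq[B]$. Draw $B$ independent samples $(a,\ e\oplus\bigoplus_{i\in I}a_i)$, with $a$ uniform in $\{0,1\}^B$ and $e\sim\mathrm{Ber}(1/4)$. No circuit of size $B^c$ distinguishes these samples from uniform with advantage above $1/B$.

Definition 2.2 asks only that the exponent be unbounded as $t$ grows. For comparison, Valiant's algorithm [18] has exponent about $0.8t$.

### 2.2 Fourier Analysis and Two Cited Algorithms

For $\Phi:\{0,1\}^N\to\mathbb R$, write $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$ and $\hat\Phi(S)=\mathbb E_u[\Phi(u)\chi_S(u)]$, with $u$ uniform.

**Theorem 2.3 (Goldreich–Levin [11]).** *There is a nonadaptive $\mathrm{poly}(N,1/\theta)$ time algorithm with the following property. Suppose each query $a\in\{0,1\}^N$ is answered by an independent sign of mean $\Psi(a)$, and $|\hat\Psi(S)|\ge\theta$. Then its output list contains $S$ with probability at least $1-2^{-N}$.*

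**Theorem 2.4 (Canetti–Karchmer [5], as stated and used in [15, Theorems 4.5 and 4.6]).** *There is a nonadaptive algorithm that queries any $F:\{0,1\}^N\to\{-1,1\}$ and runs in time $\mathrm{poly}(N,s',1/\varepsilon',\log(1/\delta'))$. With probability $1-\delta'$, its hypothesis has uniform error at most $\varepsilon'$ more than that of the best tree of size $s'$. Under subexponential LPN, its queries are computationally indistinguishable from independent uniform strings.*

We take Theorem 2.4 as published, including its polynomial dependence on $1/\varepsilon'$, and have not rederived it. It enters only through Lemma 4.2, which is used only for the LPN versions of our results.

## 3 Observational Defenses and Noisy Generators

We use the framework of [15]. An efficient *client* samples a list of $m$ queries without access to $f$. From their labels and its own coins, it computes a circuit $h$. For a benign distribution $D$, the event *extracted* is $\Pr_{x\sim D}[h(x)\ne f(x)]<\varepsilon$.

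An efficient *OMED* reads the labelled list and accepts or rejects in time $\mathrm{poly}(n,m)$. It is *$\delta$-complete for $D$* if, for every model in the class and every polynomial $m$, it accepts $m$ independent examples from $D$ with probability at least $1-\delta$. A client is *adverse* if its queries are not i.i.d. from a benign distribution. The OMED is *$\gamma$-sound* if $\Pr[\text{accept}\mid\text{extracted}]<\gamma$ for every adverse client and every model.

**Definition 3.1 (Noisy generator).** Fix a constant $\alpha\in(0,1/2]$. An *$\alpha$-noisy generator* consists of a polynomial time sampler for a *hidden state* $z$, and polynomial time computable probabilities
$$p_j(z,x_{<j})\in[\alpha,1-\alpha],\qquad j\in[n],$$
with $b=\mathrm{poly}(n)$ binary digits. It draws $z$, and then for $j=1,\dots,n$ sets $x_j=1$ with probability $p_j(z,x_{<j})$. We write $\mu$ for the law of $(z,x)$ and $D$ for the law of $x$.

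The generator is *invertible* if there is an efficient randomized algorithm $\mathrm{Inv}$ such that $(\mathrm{Inv}(x),x)$, for $x\sim D$, is within negligible statistical distance of $\mu$.

The client knows the generator, just as it knows the benign distribution in [15]. By decreasing $\alpha$ and increasing $b$, we assume $\alpha=2^{-\kappa}$ for an integer $\kappa\le b$.

An *$\alpha$-SV source* [16] is any distribution, efficient or not, in which each bit equals $1$ with probability in $[\alpha,1-\alpha]$ given the earlier bits. Averaging over $z$ shows that $D$ is one.

### 3.1 Benign Distributions as Special Cases

**Arbitrary data with noise.** Draw $z\in\{0,1\}^n$ from any efficiently samplable distribution, and flip each bit with probability $\alpha$. This generator need not be invertible. If $z$ is a codeword of a random linear code, inversion is the LPN problem.

**Autoregressive models.** If $z$ is empty, inversion is trivial. This covers every efficient next-bit predictor with outputs in $[\alpha,1-\alpha]$. It includes the uniform distribution and the concise product distributions of [15]. (Treat a constant coordinate as a dummy fair bit that is overwritten before the query is sent.)

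**Gibbs distributions.** Suppose $D$ is samplable, and the probability of each bit given all the others is efficiently computable and lies in $[\alpha,1-\alpha]$. Draw $z\sim D$ and resample coordinates $1,\dots,n$ in turn to obtain $x$. Each update is reversible with respect to $D$. Hence $x\sim D$, and resampling in the order $n,\dots,1$ inverts the generator. No mixing condition is needed.

## 4 Covert Learning Given the Hidden State

### 4.1 Covert Correlators

We first isolate what we need from the uniform distribution.

**Definition 4.1.** Let $n\le N\le\mathrm{poly}(n)$, $k=O(\log n)$ and $\tau\ge1/\mathrm{poly}(n)$. An *$(N,k,\tau)$-correlator* is an efficient algorithm that outputs queries $u^1,\dots,u^m\in\{0,1\}^N$, receives independent signs with means $\Phi(u^i)$, and outputs a circuit $H:\{0,1\}^N\to\{-1,1\}$. For every $\Phi:\{0,1\}^N\to[-1,1]$ with $\max_{|S|\le k}|\hat\Phi(S)|\ge\tau$, it must achieve $\mathbb E[\Phi H]\ge\tau/2$ with overwhelming probability.

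It is *$c$-covert* if no circuit of size $(nm)^c$ distinguishes its query list from uniform with advantage above $n^{-c}$.

**Lemma 4.2.** *Under subexponential LPN, for all such $N,k,\tau$ there is a single correlator that is $c$-covert for every constant $c$.*

*Proof.* Run Theorem 2.4 with $s'=2^k$, $\varepsilon'=\tau/10$ and $\delta'=2^{-n}$, reusing the first answer if a query repeats. This simulates a random Boolean function $F$ whose values are independent with means $\Phi(u)$.

Suppose $|S|\le k$ and $|\hat\Phi(S)|\ge\tau$. By Hoeffding's inequality, $|\hat F(S)|\ge0.9\tau$ with overwhelming probability. Since $\pm\chi_S$ are trees of size at most $2^k$, we get $\mathbb E[FH]\ge0.9\tau-2\varepsilon'=0.7\tau$.

Given the coins and answers, $H$ is fixed and the unqueried values of $F$ are still independent. So, with overwhelming probability,
$$|\mathbb E[(F-\Phi)H]|\le2m2^{-N}+\tau/10\le\tau/5 .$$
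Covertness is part of Theorem 2.4. □

**Lemma 4.3.** *Under the sparse parity assumption, for all such $N,k,\tau$ and every integer $c\ge1$ there is a $c$-covert correlator.*

*Proof.* Take $t$ from Definition 2.2 for the exponent $3c+1$. Let $R$ be the number of queries in Theorem 2.3 for $\theta=2^{-k}\tau^{t+1}$. Put $m_0=\lceil n/\tau^2\rceil$ and $B=2n^c(R+m_0+N)$. These are all polynomial in $n$.

For each Goldreich–Levin query $a$, independently choose uniform $v_1,\dots,v_B\in\{0,1\}^N$, a uniform $t$-set $I\subseteq[B]$, and $e\sim\mathrm{Ber}(1/4)^N$. Submit the block
$$v_1,\dots,v_B,\qquad v_0=a\oplus e\oplus\bigoplus_{i\in I}v_i .$$
Answer $a$ with the product of the signs received at $v_0$ and at the $v_i$ with $i\in I$. Expanding $\Phi(v_0)$ in characters shows that this product has mean
$$\Psi(a)=\sum_S2^{-|S|}\hat\Phi(S)^{t+1}\chi_S(a).$$
So, with overwhelming probability, the list contains a set $S$ with $|\hat\Phi(S)|\ge\tau$. Use $m_0$ further uniform queries to estimate every listed coefficient within $\tau/4$. The signed parity with the largest estimate has correlation at least $\tau/2$.

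There are $m=R(B+1)+m_0\le B^2$ queries, so $(nm)^c\le B^{3c}$. For fixed $a$, the $N\le B$ coordinates of a block are sparse parity samples with secret $I$, with labels shifted by the bits of $a$. Replace the blocks by uniform ones, one at a time, hardwiring everything else. The total advantage is at most $R/B\le n^{-c}$. □

### 4.2 A Heavy Coefficient in the Generator's Coins

Let $N=nb$, and view $u\in\{0,1\}^N$ as integers $u_1,\dots,u_n\in[0,2^b)$. Define $x=X(z,u)$ by
$$x_j=1\iff u_j<2^bp_j(z,x_{<j}).$$
For uniform $u$, the pair $(z,x)$ has law $\mu$. Given $(z,x)$, the $u_j$ are independent and uniform on intervals that can be computed from $(z,x)$.

**Lemma 4.4.** *Let $f$ be an $s$-term DNF and $\xi\in(0,1)$. Set*
$$w=\lceil\alpha^{-1}\ln(4s/\xi)\rceil,\qquad k=\kappa w,\qquad\tau=\alpha^w\xi/(4s).$$
*Suppose $\varphi(z,x)\in[-1,1]$ satisfies $\varphi f\ge0$ everywhere and $\mathbb E_\mu|\varphi|\ge\xi$. Then $\Phi(u)=\mathbb E_z\,\varphi(z,X(z,u))$ has $|\hat\Phi(S)|\ge\tau$ for some $|S|\le k$.*

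*Proof.* If $|\mathbb E\varphi|\ge\xi/2$, take $S=\emptyset$. Otherwise
$$\mathbb E[\varphi\mathbf 1_{f=1}]=\tfrac12(\mathbb E|\varphi|+\mathbb E\varphi)\ge\xi/4 .$$
Since $\varphi\ge0$ where $f=1$, some term $T$ has $\mathbb E[\varphi\mathbf 1_T]\ge\xi/(4s)$. As $\Pr_D[T]\le(1-\alpha)^{|T|}$, this forces $|T|\le w$.

Let $C$ be the set of $u$ with $u_j<\alpha2^b$ for each positive literal of $T$, and $u_j\ge(1-\alpha)2^b$ for each negative literal. It is a subcube fixing $\kappa|T|\le k$ bits.

If $u\in C$, then $X(z,u)$ satisfies $T$ for every $z$. Conversely, if $x$ satisfies $T$, then $\Pr[u\in C\mid z,x]\ge\alpha^{|T|}$ and $\varphi(z,x)\ge0$. Therefore
$$\mathbb E[\Phi\mathbf 1_C]=\mathbb E_\mu\big[\varphi\cdot\Pr[u\in C\mid z,x]\big]\ge\alpha^w\,\mathbb E[\varphi\mathbf 1_T]\ge\tau .$$
Finally, $\mathbf 1_C$ is an average of signed parities of degree at most $k$. □

### 4.3 Boosting in a Single Batch

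**Theorem 4.5.** *Fix a noisy generator and $\eta\ge1/\mathrm{poly}(n)$. Let $N,k,\tau$ be as in Section 4.2 with $\xi=\eta/4$. Every $(N,k,\tau)$-correlator yields an efficient client, making $m'$ queries, such that for every $s$-term DNF $f$:*

1. *(Learning) With overwhelming probability, it outputs a circuit $g$ with $\Pr_\mu[g(z,x)\ne f(x)]\le\eta$.*
2. *(Privacy) For every $c'$ there is $c$, independent of the correlator, with the following property. If the correlator is $c$-covert, then no circuit of size $(nm')^{c'}$ distinguishes the labelled queries from independent examples from $D$ with advantage above $n^{-c'}$.*

*Proof.* Put $\lambda=\tau/4$ and $R=\lceil\lambda^{-2}\rceil$. Start $R$ independent runs of the correlator. For each query $u$ of each run, draw a fresh $z$ and put $X(z,u)$ in the batch. Add $\lceil n/\eta^2\rceil$ independent samples from the generator for validation. The client remembers all hidden states.

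*Learning.* Let $g_0=0$. In round $r=1,\dots,R$, put $\varphi_r=(f-g_{r-1})/2$. Since $g_{r-1}$ takes values in $[-1,1]$, we have $|\varphi_r|\le1$ and $\varphi_rf\ge0$.

Answer each query $u$ of run $r$ with a random sign of mean $\varphi_r(z,X(z,u))$, which the client can compute from the label. Condition on the earlier rounds. The hidden states of run $r$ are fresh, so these answers are independent with means $\Phi_r(u)=\mathbb E_z\varphi_r(z,X(z,u))$. Let $H_r$ be the circuit returned.

Let $U(z,x;v)$ sample $u$ from its conditional law given $(z,x)$, using coins $v$. Draw $K=\lceil n/\tau^2\rceil$ coin strings $v_i$, and define
$$h_r(z,x)=\frac1K\sum_{i=1}^KH_r(U(z,x;v_i)),\qquad g_r=\mathrm{clip}_{[-1,1]}(g_{r-1}+\lambda h_r).$$
All these functions have polynomial size circuits.

Suppose $\mathbb E|\varphi_r|\ge\xi$. By Lemma 4.4, $\mathbb E[\Phi_rH_r]\ge\tau/2$ with overwhelming probability. As a function of the $v_i$, the quantity $\mathbb E_\mu[\varphi_rh_r]$ is an average of $K$ independent variables in $[-1,1]$ with mean $\mathbb E[\Phi_rH_r]$. So it is at least $\lambda$ with overwhelming probability. Clipping cannot increase the distance to $f$, and hence
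$$\mathbb E(f-g_r)^2\le\mathbb E(f-g_{r-1})^2-4\lambda\,\mathbb E[\varphi_rh_r]+\lambda^2\le\mathbb E(f-g_{r-1})^2-3\lambda^2 .$$
The squared distance starts at $1$, so this cannot happen in all $R$ rounds. Thus $\mathbb E|\varphi_r|<\xi$ for some $r$, and then $\mathrm{sign}(g_{r-1})$ has error at most $2\xi=\eta/2$. With overwhelming probability, the validation samples estimate the errors of all these signs within $\eta/4$. Output the one with the smallest estimate.

*Privacy.* If all the strings $u$ are uniform, the batch is i.i.d. from $D$. Replace the $R$ query lists by uniform lists one at a time. In each step, hardwire $f$, the hidden states and the other queries, and compute $X$ and the labels. This turns a distinguisher of size $(nm')^{c'}$ into a distinguisher for one run, of size $(nm')^{c'}+m'\mathrm{poly}(n)$.

Here $m'\le m\cdot\mathrm{poly}(n)$, where $m$ is the correlator's query count. Neither these polynomials nor $R$ depend on the correlator. For large enough $c$, the size is at most $(nm)^c$ and the total advantage is at most $Rn^{-c}\le n^{-c'}$. □

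## 5 Removing the Hidden State

In this section $f$ is a tree of size $s$. No queries are made and no hardness assumption is used. Put
$$\beta=\alpha/2,\qquad L=\lceil\beta^{-1}\ln(100s)\rceil,$$
and fix any integer $d=O(\log n)$ with $\alpha d\ge\max\{2L,\ 8\ln(2s/\varepsilon)\}$.

Call $y\in\{0,1\}^n$ *clear* if, for every internal node at depth $d$, it violates at least $L$ of the $d$ literals on the path to that node. If the tree has depth at most $d$, then every point is clear.

**Lemma 5.1.** *Under every $\alpha$-SV source, $y$ is clear with probability at least $1-\varepsilon/2$.*

*Proof.* For a fixed node, the number of violated literals stochastically dominates $\mathrm{Bin}(d,\alpha)$. By the Chernoff bound, it is below $L\le\alpha d/2$ with probability at most $e^{-\alpha d/8}\le\varepsilon/(2s)$. There are at most $s$ such nodes. □

### 5.1 Pinning the Generator

For $y\in\{0,1\}^n$ and $F\subseteq[n]$, define $\mu_{y,F}$ as follows. Draw $z$ as usual and generate $x$ in order. For $j\in F$, set $x_j=y_j$. For a *free* index $j\notin F$, set $x_j=1$ with probability
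$$q_j=\frac{p_j(z,x_{<j})-\beta y_j}{1-\beta}.$$
Since $p_j\in[2\beta,1-2\beta]$, we have $q_j\in[\beta,1-\beta]$.

Let $Q_{y,F}$ be the multilinear polynomial over $\mathbb F_2$, in the free variables, that satisfies $f(x)=(-1)^{Q_{y,F}(x)}$ whenever $x_F=y_F$.

**Lemma 5.2.** *Fix $y$, and include each index in $F$ independently with probability $\beta$.*

1. *$\mathbb E_F\,\mu_{y,F}=\mu$.*
2. *If $y$ is clear, then with probability at least $0.99$ the polynomial $Q_{y,F}$ has degree at most $d$ and at most $4^d$ monomials.*

*Proof.* The mass of a fixed pair $(z,x)$ is $\Pr[z]$ times a product of $n$ factors. The $j$th factor depends on $F$ only through whether $j\in F$, so the expectation factorizes. If $x_j=1$, this factor has mean $\beta y_j+(1-\beta)q_j=p_j$. If $x_j=0$, it has mean $1-p_j$. This proves the first claim.

If $y$ is clear, then except with probability $s(1-\beta)^L\le0.01$, the path to each internal node at depth $d$ has a violated literal whose variable is in $F$. In that case, inputs with $x_F=y_F$ reach only leaves of depth at most $d$. There are at most $2^d$ such leaves. The indicator of each has degree at most $d$ and at most $2^d$ monomials. □

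### 5.2 Exact Interpolation in the Presence of Feedback

**Lemma 5.3.** *There are $\eta_0\ge1/\mathrm{poly}(n)$, depending only on $n,d,\beta$, and an efficient algorithm with the following guarantee. Suppose $Q=Q_{y,F}$ has degree at most $d$ and at most $4^d$ monomials. Given $y$, $F$ and a circuit $g$ with $\Pr_{\mu_{y,F}}[g(z,x)\ne f(x)]\le\eta_0$, it outputs $Q$ with probability at least $0.98$.*

*Proof.* Write $\nu=\mu_{y,F}$. All polynomials below are multilinear over $\mathbb F_2$ in the free variables.

*Nonzero polynomials are visible.* If $P\ne0$ has degree at most $d$, then
$$\Pr_\nu[P(x)=1]\ge\beta^d.\tag{1}$$
This is trivial for $P=1$. Otherwise write $P=A+x_jP'$, where $x_j$ is the last variable appearing in $P$. Whenever $P'(x_{<j})=1$, one of the two values of $x_j$ makes $P=1$, and that value has conditional probability at least $\beta$. Induction on the degree gives (1).

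*Forks.* Let $J$ be a set of free indices. A *$J$-fork* draws $z$ and generates bits as $\nu$ does, with one change. On reaching $j\in J$, every current branch splits into one branch with $x_j=0$ and one with $x_j=1$, which continue independently. This produces strings $x^\sigma$ for $\sigma\in\{0,1\}^J$. Define
$$\Delta_JP=\sum_\sigma P(x^\sigma)\in\mathbb F_2 .$$
Forcing a bit removes a factor of at least $\beta$ from a probability mass. So, for each $\sigma$,
$$\mathrm{Law}(z,x^\sigma)\le\beta^{-|J|}\nu\quad\text{pointwise}.\tag{2}$$

The branches may differ in many coordinates outside $J$, so $\Delta_J$ is not a derivative in general. We show that it is one along the leading monomial.

Order monomials $\prod_{j\in T}x_j$ by the value $\sum_{j\in T}2^j$. Let $P\ne0$ have degree at most $d$ and leading monomial $\{t_1>\dots>t_\ell\}$. Put $t_0=n+1$, $t_{\ell+1}=0$ and $J_r=\{t_1,\dots,t_r\}$. Let $P_r$ be the formal derivative of $P$ in the variables of $J_r$.

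Deleting $J_r$ preserves the order among the monomials that contain it. So $P_r$ is nonzero with leading monomial $\{t_{r+1},\dots,t_\ell\}$. In particular, $P_r$ involves no index greater than $t_{r+1}$.

We claim that, for every outcome of a $J_r$-fork,
$$\Delta_{J_r}P=P_r(x_{<t_r}),\tag{3}$$
where $x_{<t_r}$ is the prefix shared by all branches. This is immediate for $r=0$.

Assume (3) for $r$, and take a free $j$ with $t_{r+1}\le j<t_r$. A $(J_r\cup\{j\})$-fork consists of two $J_r$-forks whose prefixes agree before $j$ and differ at $j$. By (3), its value is the sum of $P_r$ on these two prefixes. If $j=t_{r+1}$, that sum is $P_{r+1}(x_{<j})$, which proves (3) for $r+1$. If $j>t_{r+1}$, the two values are equal, so
$$\Delta_{J_r\cup\{j\}}P=0\qquad(t_{r+1}<j<t_r).\tag{4}$$
The prefix in (3) is distributed as under $\nu$. By (1),
$$\Pr[\Delta_{J_r}P=1]\ge\beta^d\qquad(0\le r\le\ell).\tag{5}$$

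*The algorithm.* First suppose that we can evaluate $Q$ exactly. Maintain a polynomial $\tilde Q$, initially zero, and let $P=Q+\tilde Q$. Put
$$W=4^d(nd+1),\qquad K=\lceil\beta^{-d}\ln(100W)\rceil .$$
To *test* $J$, draw $K$ fresh $J$-forks and report positive if some fork has $\Delta_JP=1$. Repeat the following at most $4^d$ times, and then output $\tilde Q$.

1. Set $J=\emptyset$. If $J$ tests negative, stop and output $\tilde Q$.
2. While $|J|<d$, test $J\cup\{j\}$ for every free $j$ smaller than all elements of $J$. Add the largest $j$ that tests positive, or leave this loop if there is none.
3. Add $\prod_{j\in J}x_j$ to $\tilde Q$.

There are at most $W$ tests. By (5), each test that should be positive fails with probability at most $1/(100W)$. If none fails, then by (4) each iteration finds and cancels the leading monomial of $P$. So the output is $Q$ with probability at least $0.99$.

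Now evaluate $Q(x^\sigma)$ using $g(z,x^\sigma)$ instead. The exact execution makes at most $WK2^d$ evaluations. Its forks are fresh, so by (2) the circuit $g$ is wrong at any one of them with probability at most $\beta^{-d}\eta_0$. Choose
$$\eta_0=\frac{\beta^d}{100\,WK2^d}.$$
With the same coins, the two executions then coincide with probability at least $0.99$. Since $d=O(\log n)$ and $\beta$ is constant, both $1/\eta_0$ and the running time are polynomial. □

**Theorem 5.4.** *Let $\eta=\eta_0/100$. Given $g$ with $\Pr_\mu[g(z,x)\ne f(x)]\le\eta$, one can efficiently construct a circuit $h$ that, with overwhelming probability, equals $f$ at every clear point.*

*Proof.* On input $y$, draw $F$ as in Lemma 5.2, run Lemma 5.3, and return $(-1)^{\tilde Q(y)}$.

Fix a clear $y$. By Lemma 5.2(1), the error of $g$ under $\mu_{y,F}$ has expectation at most $\eta$ over $F$. By Markov's inequality, it exceeds $\eta_0$ with probability at most $0.01$. Together with Lemmas 5.2(2) and 5.3, this shows that the answer is $f(y)$ with probability at least $0.96$.

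The majority of $O(n)$ independent repetitions errs with probability at most $2^{-2n}$. Choose their coins at random, hardwire them into $h$, and take a union bound over $y$. □

## 6 The Attack and the Incompleteness Theorem

**Theorem 6.1 (Main theorem).** *Let $D$ be the output distribution of any $\alpha$-noisy generator, for constant $\alpha>0$, and let $s,1/\varepsilon\le\mathrm{poly}(n)$. Let $\mathcal F$ be the class of decision trees of size $s$. If the generator is invertible, $\mathcal F$ may instead be the class of $s$-term DNFs.*

**(a)** *Under subexponential LPN, there is one efficient client such that, for every efficient OMED that is $\delta$-complete for $D$ and every $f\in\mathcal F$,*
$$\Pr[\text{accept}\wedge\text{extracted}]\ge1-\delta-\mathrm{negl}(n).$$

**(b)** *Under the sparse parity assumption, for every constant $a$ there is an efficient client that achieves probability at least $1-\delta-n^{-a}$ for every $f\in\mathcal F$, against every such OMED running in time $(nm)^a$.*

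*For decision trees, both parts hold with a stronger notion of extraction: the hypothesis has error below $\varepsilon$ under every $\alpha$-SV source simultaneously. Given a depth bound $O(\log n)$, the hypothesis can be made equal to $f$ everywhere.*

*Proof.* For trees, choose $d$ as in Section 5, and at least as large as the depth bound if one is given. This determines $\eta$ in Theorem 5.4. Run the client of Theorem 4.5 with this $\eta$, and apply Theorem 5.4 to its output. With overwhelming probability, $h=f$ on all clear points. Lemma 5.1 gives the accuracy claim for all $\alpha$-SV sources, including $D$. Under the depth bound, all points are clear.

For DNFs, run Theorem 4.5 with $\eta=\varepsilon/8$. Let
$$e(x)=\Pr_{\mathrm{Inv}}[g(\mathrm{Inv}(x),x)\ne f(x)].$$
Then $\mathbb E_D\,e\le\eta+\mathrm{negl}(n)$, so $\Pr_D[e(x)>1/3]<\varepsilon$. Let $h$ be the majority of $O(n)$ copies of $g(\mathrm{Inv}(x),x)$ with random hardwired coins. With overwhelming probability, $h$ is correct at every $x$ with $e(x)\le1/3$.

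In both cases, apply Theorem 4.5(2) to a circuit simulating the OMED. For (a), use the correlator of Lemma 4.2. It is $c$-covert for all $c$, so completeness gives acceptance probability at least $1-\delta-\mathrm{negl}(n)$.

For (b), choose $c'>a$ so that circuits of size $(nm)^{c'}$ can simulate the OMED. Take the corresponding $c$ from Theorem 4.5(2), and use the correlator of Lemma 4.3. The acceptance probability is at least $1-\delta-n^{-c'}$.

A union bound over rejection and failure to extract finishes both parts. □

**Corollary 6.2 (Incompleteness).** *Let $D$ and $\mathcal F$ be as in Theorem 6.1, and let $\mathcal M$ be an efficient OMED for $\mathcal F$ that is $\delta$-complete for $D$. Under subexponential LPN, $\mathcal M$ is not $(1-\delta-\mathrm{negl}(n))$-sound. Under the sparse parity assumption, it is not $(1-\delta-n^{-a})$-sound for any constant $a$.*

*Proof.* Append two ignored samples from $D$ to the client's batch. The privacy proof is unaffected, since they behave like validation samples. With probability $2^{-n}$, replace the second by a copy of the first. The queries are now certainly not i.i.d., so the client is adverse, and all probabilities change by at most $2^{-n}$. Now use
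$$\Pr[\text{accept}\mid\text{extracted}]\ge\Pr[\text{accept}\wedge\text{extracted}]$$
and Theorem 6.1, with a sufficiently large exponent in (b). □

By Section 3.1, these two statements contain Theorem 4.6, Corollary 4.7 and Theorem 5.9 of [15].

### 6.1 Limits of the Attack

Our reduction uses the generator only as a black box. The next proposition obstructs two black-box strengthenings. The idea of making chosen queries no more useful than random examples goes back to Angluin and Kharitonov [2]. A random oracle is used for a similar purpose in [10].

**Proposition 6.3.** *Relative to a random oracle, there are two settings, on inputs of length $\mathrm{poly}(n)$:*

1. *a samplable distribution, with logarithmic-depth trees as models;*
2. *a $1/4$-noisy generator with no hidden state, with majority votes of polynomially many logarithmic-depth trees as models.*

*Each has an efficient OMED with negligible completeness error and the following property. Suppose an efficient client is accepted and extracts with probability at least $1-\gamma$ for every model, where the probability includes the oracle. Then $(\log_2n)$-juntas can be predicted from uniform examples in polynomial time, with expected error at most $\varepsilon+\gamma+\mathrm{negl}(n)$.*

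*Proof.* Let $O:\{0,1\}^n\to\{-1,1\}^n$ be the oracle, and let $\psi$ be the unknown junta on $\{-1,1\}^n$.

In setting 1, a benign query is $(v,O(v))$ for uniform $v$. The OMED checks that every query has this form. Take $f(v,w)=\psi(w)$.

In setting 2, a benign query is $(v,w)$ with $v$ uniform. For $j\le n$ and $i\le n^5$, the sign $w_{j,i}$ is $O(v)_j$, flipped independently with probability $1/4$. Put $a_j=2n^{-5}\sum_iw_{j,i}$. The OMED checks that $|a_j-O(v)_j|\le n^{-2}$ for every $j$ in every query. Completeness follows from Hoeffding's inequality. Define
$$P(w)=\sum_S\hat\psi(S)\prod_{j\in S}a_j .$$
Since $\sum_S|\hat\psi(S)|\le\sqrt n$, every query that passes the check has $|P(w)-\psi(O(v))|\le1/2$.

Also, $P$ is a combination of parities of at most $\log_2n$ signs, with total absolute weight at most $n^{3/2}$. Sample $2n^4+1$ of these signed parities in proportion to their weights, and let $f$ be their majority. Each parity is a tree of logarithmic depth. On any fixed passing query, $f(v,w)=\psi(O(v))$ except with probability $2^{-\Omega(n)}$. The client's batch is independent of this choice of $f$.

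In either setting, simulate $O$ lazily. For each new $v$, draw an example $(r,\psi(r))$ and set $O(v)=r$. Label each client query $(v,w)$ with the known value $\psi(O(v))$. Except with negligible probability, these are the true labels whenever the batch is accepted. So the client's hypothesis predicts $\psi(O(v))$ on a fresh benign query with expected error at most $\varepsilon+\gamma+\mathrm{negl}(n)$.

To predict $\psi$ at a uniform challenge $r$, choose a fresh $v$, set $O(v)=r$, form a benign query, and evaluate the hypothesis. □

## 7 Conclusion

Under either of our assumptions, correlations, feedback and hidden state in the benign generator do not help an efficient observational defense protect decision trees, as long as every bit carries constant noise.

Two questions remain. First, can DNFs be extracted in polynomial time without an inverter? Our second stage needs pinning to leave a polynomial of low degree, which fails for DNFs. Second, the exponent of our running time grows as $\alpha$ decreases. Between constant noise and the noiseless barrier of Proposition 6.3, we do not know the smallest noise rate that permits a polynomial time attack.
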